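# Lifelong Policy Gradient with a Changing Action Set: A Logarithmic Speed Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

When a decision making system is given a new action, the simplest response is to append a logit for it and continue training. For a fixed action set, softmax policy gradient is known to converge to an optimal policy. We determine when this guarantee survives the arrival of new actions. Let $n_t$ be the number of actions at update $t$. Under a spacing condition on the arrivals and a non-degeneracy condition on the actions, tabular softmax policy gradient with exact gradients and any constant step size converges almost surely to the optimal value if $\sum_t 1/(t\,n_t)=\infty$. Otherwise, it converges almost surely to a strictly smaller value. Growth as slow as $n_t\approx(\log t)^{1.01}$ therefore stops learning permanently. We also show that REINFORCE can lock in under polynomial schedules, and that learning from scratch can be strictly better than carrying a policy forward.

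## Introduction

Deployed systems rarely keep the actions they started with. A catalog gains products, and a robot gains skills. Chandak et al. (2020) modeled this with the *lifelong Markov decision process* (L-MDP), in which new actions are drawn over time from a hidden space. They showed that the best achievable value approaches that of an agent with access to the whole space.

That result concerns what is achievable, and leaves open what a learner achieves. The most direct learner, their Baseline(2), keeps its parameters and stacks new ones for each new action. In their experiments it made poor use of the new actions. One might expect this to be a delay, since tabular softmax policy gradient converges to an optimum in each individual MDP of the sequence. This leads to our question: *how quickly can actions be added before a policy that is carried forward stops benefiting from them?*

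The answer is a zero–one law governed by the series $\sum_t 1/(t\,n_t)$. The threshold does not depend on the step size, the discount factor, or the dimension of the hidden space. When the series converges, the logits of late actions stay near their initial value forever, however good those actions are.

The cause is the *bad* new actions. The logits at a state have a constant sum, so whatever is taken from a bad newcomer is given to other actions. We prove that a bounded number of incumbents collect a fixed share of it. A stream of bad actions thus entrenches the incumbents faster than a good action can challenge them.

## Related Works

Boutilier et al. (2018) study random subsets of a fixed action set, and Farquhar et al. (2020) use a designed sequence of growing action sets as a curriculum. Papadimitriou and Peng (2023) show how to maintain approximate optimal values efficiently under action insertions. These works do not address the convergence of policy gradient along an unbounded stream of actions.

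For a fixed finite action set, exact softmax policy gradient converges to an optimum (Agarwal et al. 2021; Mei et al. 2020a), and does so for every constant step size (Liu, Li, and Wei 2024). Mei et al. (2024) prove almost sure convergence of the sampled algorithm for every constant step size, in bandits with distinct means. The closest negative results concern slow escape from suboptimal corners (Mei et al. 2020b; Li et al. 2021; Mei and Osband 2026). Those delays can be very long, but they are finite. The failure we find is permanent, and we characterize when it occurs. It is a form of the loss of plasticity observed in warm-started networks (Ash and Adams 2020; Dohare et al. 2024).

We borrow three elementary tools. Conservation of the sum of logits is standard, and Zabounidis et al. (2026) use it to study the suppression of valid actions. The variables $e^{-\theta}$ were used for a fixed softmax gradient flow by Barzdukas et al. (2026). Our statewise improvement bound follows the approach of Liu, Li, and Wei (2024). To our knowledge, the threshold and the lock-in results are new.

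## Lifelong Markov Decision Process

Let $\mathcal S$ be a finite state set, $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The initial distribution $d_0$ has full support. The hidden action space $\mathcal E\subset\mathbb R^d$ is compact, and the reward $r(s,e)\in[0,1]$ and transition probabilities $P(s'|s,e)$ are continuous in $e$. For $v\in\mathbb R^{\mathcal S}$, let
$$Q_v(s,e)=r(s,e)+\gamma\sum_{s'}P(s'|s,e)\,v(s').$$
The optimal value $v^*$ over the whole hidden space solves $v^*(s)=\max_e Q_{v^*}(s,e)$.

The actions $e_1,e_2,\dots$ are drawn independently from a distribution $\mathcal D$ with support $\mathcal E$. Action $k$ becomes available at update $t_k$, where $0=t_1\le t_2\le\dots\to\infty$ are integers. Thus $n_t=\#\{k:t_k\le t\}$. The schedule is deterministic; a random schedule independent of the actions is covered by conditioning. We call the schedule *spaced* if $t_{k+1}-t_k\ge k^p$ for some $p>0$ and all large $k$.

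The learner has a logit $\theta_t(s,k)$ for each state and available action, and
$$\pi_t(k|s)=\frac{e^{\theta_t(s,k)}}{Z_t(s)},\qquad Z_t(s)=\sum_{k\le n_t}e^{\theta_t(s,k)}.$$
Let $v_t$ be the value of $\pi_t$, let $d^{\pi_t}$ be its discounted state distribution, and let $A_t(s,e)=Q_{v_t}(s,e)-v_t(s)$. *Stacked policy gradient* initializes $\theta_{t_k}(s,k)=0$ and ascends $v_t(d_0)=\sum_s d_0(s)v_t(s)$ with a constant step size $\eta>0$:
$$\theta_{t+1}(s,k)=\theta_t(s,k)+\alpha_t(s)\,\pi_t(k|s)\,A_t(s,e_k),\qquad \alpha_t(s)=\eta H\,d^{\pi_t}(s). \tag{1}$$
The initial value zero is also the mean of the existing logits.

No learner can fail if all actions are equivalent, so a negative result needs some non-degeneracy. We call a state $s$ *regular at* $v$ if there are $C_0<\infty$, $\nu\in(0,1]$, and a neighborhood $U$ of $v$ such that
$$\mathcal D\{e:|Q_u(s,e)-y|\le\rho\}\le C_0\,\rho^{\nu}\qquad\text{for all }u\in U,\ y\in\mathbb R,\ \rho>0. \tag{2}$$
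For example, let $\mathcal E$ be a cube, let $\mathcal D$ have a bounded density, and let $r$ and $P$ be $C^1$ in $e$. Then (2) holds with $\nu=1$ if some partial derivative of $Q_v(s,\cdot)$ is nowhere zero. We will need only one regular state.

## Curse of Changing Action Sets

Fix a state and omit it from the notation. Write $A_t(k)=A_t(e_k)$, and define
$$x_t(k)=e^{-\theta_t(k)},\qquad h_t=\alpha_t/Z_t,\qquad \tau_t=\sum_{u<t}h_u,\qquad \kappa=e^{\eta H^2}.$$
We call $\tau$ the *clock* of the state. On this clock, the update is almost linear.

**Property 1.** *For all $t$, $\sum_{k\le n_t}\theta_t(k)=0$ and $Z_t\ge n_t$. For each available $k$, there is $\xi\in[1/\kappa,\kappa]$, depending on $t$ and $k$, such that*
$$x_{t+1}(k)=x_t(k)-\xi\,h_t\,A_t(k). \tag{3}$$

*Proof.* See Appendix A. ∎

A new action starts at $x=1$ and gains a large weight only as $x$ approaches zero. It therefore needs a definite amount of clock time, and everything depends on whether $\tau_\infty$ is infinite.

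A heuristic calculation suggests the answer. Suppose one incumbent holds most of the probability. The other actions lose logit at a total rate of order $n_t/Z_t$, and the incumbent gains it. Then $Z_t$ grows by about $n_t$ per update, and $\tau_\infty$ behaves like $\sum_t1/(t\,n_t)$. This series converges exactly when
$$\Lambda:=\sum_{k\ge1}\frac{\log(1+t_k)}{k^2}$$
is finite (Appendix A). The calculation ignores changes of incumbent, near-ties, and the coupling between states. The next two theorems show that its conclusion is nevertheless exact.

**Theorem 1.** *In an L-MDP with a spaced schedule, $v_t$ converges almost surely. If also $\Lambda=\infty$, the limit is $v^*$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *In an L-MDP with any schedule satisfying $\Lambda<\infty$, the following hold.*

*(a) Almost surely, if $v_t$ converges and $s$ is regular at its limit, then $\sup_{t\ge t_k}|\theta_t(s,k)|\to0$ as $k\to\infty$.*

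*(b) If some state is regular at $v^*$, then $\Pr(v_t\to v^*)=0$.*

*Proof.* See Appendix C. ∎

In case (a), all but finitely many actions satisfy $\pi_t(k|s)\le2/n_t$ at every update of their lifetime. Part (b) includes arrivals at a constant rate and arrivals in batches. Since $v_t\le v^*$ and $d_0$ has full support, the theorems combine as follows.

**Corollary 1.** *Suppose the schedule is spaced and some state is regular at $v^*$. For every $\eta>0$, almost surely,*
$$\lim_{t\to\infty}v_t(d_0)=v^*(d_0)\ \ \text{if }\sum_{t\ge1}\frac1{t\,n_t}=\infty,\qquad\qquad \lim_{t\to\infty}v_t(d_0)<v^*(d_0)\ \ \text{otherwise.}$$

For $t_k=\lfloor\exp(k^\lambda)\rfloor$ with $\lambda>0$, learning succeeds exactly when $\lambda\ge1$. For $t_k=\lfloor\exp(k/\log^\lambda k)\rfloor$, it succeeds exactly when $\lambda\le1$. Every spaced polynomial schedule fails, although the best available value tends to $v^*$ under all of these schedules.

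Theorem 1 needs some restriction on batches. Since $Z_t\le n_t\kappa^t$, one can alternate pauses long enough to make $\Lambda$ infinite with batches so large that the policy is nearly uniform after each.

## Learning with Sampled Gradients

Sampling noise might be expected to dislodge an incumbent. We show that it need not, even in a *one-step* L-MDP, which has one state and $\gamma=0$. At update $t$, REINFORCE draws $a_t\sim\pi_t$, observes $R_t\sim\text{Bernoulli}(r(e_{a_t}))$, and sets
$$\theta_{t+1}(k)=\theta_t(k)+\eta R_t\big(\mathbf 1\{a_t=k\}-\pi_t(k)\big). \tag{4}$$
New logits again start at zero. Let $\bar r=\mathbf E[r(e_1)]$ and $r^*=\max_e r(e)$.

**Theorem 3.** *Suppose $\mathcal D\{\bar r<r(e)<r^*\}>0$, the $t_k$ are strictly increasing, and $t_k\le k^p$ for some $p\ge1$ and all large $k$. For every $\eta>0$, with positive probability, $r(e_1)<r^*$, $\pi_t(1)\to1$, and no action other than the first is ever played twice.*

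*Proof.* See Appendix D. ∎

Update (4) is the one that Mei et al. (2024) prove to be almost surely convergent when the action set is fixed.

## Alternative Algorithms

Chandak et al. (2020) ask whether an agent should adapt its policy or start again after each change. The next property is the known rate for uniform initialization (Mei et al. 2020a), stated for any step size.

**Property 2.** *In a one-step L-MDP with $k$ fixed actions, $T$ updates (1) from zero logits give a value within $C_\eta k^2/T$ of the best available reward.*

*Proof.* See Appendix E. ∎

Take rewards uniform on $[0,1]$ and $t_k=k^4-1$. An agent that erases its logits at every change ends phase $k$ with a value tending to $1$. By Corollary 1, an agent that keeps them converges almost surely to a value below $1$.

The obstruction comes from the factor $\pi_t(k|s)$ in (1). Natural policy gradient omits it, and the usual regret argument (Even-Dar, Kakade, and Mansour 2009; Agarwal et al. 2021) extends to growing action sets.

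**Property 3.** *Replace (1) by $\theta_{t+1}(s,k)=\theta_t(s,k)+\eta A_t(s,e_k)$. If $\log n_T=o(T)$, then $\frac1T\sum_{t<T}v_t\to v^*$ almost surely.*

*Proof.* See Appendix E. ∎

## Discussion and Conclusion

Stacked policy gradient realizes the benefit of new actions only when they arrive at roughly a logarithmic rate or more slowly. Its convergence in every fixed MDP gives no protection in the lifelong problem.

Our results concern tabular logits initialized at zero. They do not cover the function approximation used in the experiments of Chandak et al. (2020), or their LAICA algorithm, which trains new parameters with a supervised objective. For schedules that are not spaced, we rule out convergence to $v^*$ when $\Lambda<\infty$, but we do not prove that $v_t$ has a limit. The exact threshold for sampled gradients remains open, as does the threshold when new logits are initialized relative to the current $Z_t$.

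---

# Supplementary Material

## A: Preliminary

Constants $c,C>0$ may change between lines, but do not depend on time or action indices. Let $g_t(k)=\pi_t(k)A_t(k)$, and let $\omega_t(k)=\tau_t-\tau_{t_k}$ be the *age* of action $k$. We use $|A_t|\le H$, $\sum_kg_t(k)=0$, and $\eta d_0(s)\le\alpha_t(s)\le\eta H$. Almost surely the $e_k$ are dense in $\mathcal E$, and we assume this throughout.

Since $k>n_t$ exactly when $t<t_k$,
$$\frac1{n_t}=\sum_{k\ge2}\frac{\mathbf 1\{t<t_k\}}{k(k-1)}. \tag{5}$$
Dividing by $t$ and summing shows that $\sum_{t\ge1}1/(t\,n_t)$ is finite exactly when $\Lambda$ is.

**Proof of Property 1.** Neither an update nor an arrival changes the sum of the logits. The AM–GM inequality then gives $Z_t\ge n_t$. Next, $x_{t+1}(k)=x_t(k)e^{-y}$, where $y=\alpha_tg_t(k)=h_tA_t(k)/x_t(k)$ satisfies $|y|\le\log\kappa$. By the mean value theorem, $e^{-y}=1-\xi y$ with $\xi\in[1/\kappa,\kappa]$. ∎

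**Lemma 1.** *(a) An update, before any new action is added, increases the value of each state $s$ by at least $c\|g_t(s,\cdot)\|_2^2$.*

*(b) Adding action $k\ge2$ changes each value by at most $H\max_s|A(s,e_k)|/(Z(s)+1)\le H^2/k$. Here $A$ and $Z$ are computed just before the addition, and simultaneous arrivals are added one at a time.*

*Proof.* For any two policies,
$$v^{\pi'}-v^\pi=(I-\gamma P^{\pi'})^{-1}b,\qquad b(s)=\sum_k\pi'(k|s)A^\pi(s,e_k). \tag{6}$$
For an update, $\sum_kg(k)=0$ gives
$$b(s)=\frac{\sum_kg(k)\,(e^{\alpha g(k)}-1)}{\sum_k\pi(k)e^{\alpha g(k)}}\ge\frac{\alpha}{\kappa^2}\|g\|_2^2.$$
This is nonnegative at every state, so (a) follows by expanding the inverse in (6) as a series. For an arrival, $b(s)=A(s,e_k)/(Z(s)+1)$ and $Z(s)\ge k-1$. ∎

**Lemma 2.** *If $v_t\to v_\infty$ and $\tau_\infty(s)=\infty$, then $Q_{v_\infty}(s,e)\le v_\infty(s)$ for all $e\in\mathcal E$.*

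*Proof.* Otherwise, continuity and density give a $k$ with $A_t(k)\ge c$ for all large $t$. Then (3) gives $x_t(k)\to-\infty$, contradicting $x_t(k)>0$. ∎

## B: Slow Arrivals

**Lemma 3.** *If $\Lambda=\infty$, then $\tau_\infty(s)=\infty$ for every $s$.*

*Proof.* Let $M_t=\sum_{k\le n_t}\omega_t(k)=\sum_{u<t}n_uh_u$. By (3), $-\theta_t(k)\le\log(1+\kappa H\omega_t(k))\le\kappa H\omega_t(k)$. The logits sum to zero, so each is at most $\kappa HM_t$. Hence $Z_t\le n_te^{\kappa HM_t}$, and
$$M_{t+1}-M_t=\frac{n_t\alpha_t}{Z_t}\ge\eta d_0(s)\,e^{-\kappa HM_t}.$$
Thus $e^{\kappa HM_t}$ increases by at least a fixed constant per update, and $M_t\ge c\log(1+t)$. By (5),
$$\tau_\infty=\sum_u\frac{n_uh_u}{n_u}=\sum_{k\ge2}\frac{M_{t_k}}{k(k-1)}\ge c\Lambda.\qquad∎$$

Arrivals can lower the value, and the bound $H^2/k$ is not summable. To prove convergence, we show that the loss at an arrival is a small fraction of the preceding gain, up to a summable error.

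**Lemma 4.** *There is $q\in(0,1/4]$ such that, almost surely, at every state and for all large $t$,*
$$\frac{\|A_t\|_\infty}{Z_t}\le\frac C{n_t}\big(\sqrt{n_t}\,\|g_t\|_2\big)^q,$$
*where $\|A_t\|_\infty=\max_{e\in\mathcal E}|A_t(e)|$.*

*Proof.* The function $A_t(s,\cdot)$ lies in the finite-dimensional span of $1$, $r(s,\cdot)$, and the functions $P(s'|s,\cdot)$. Cover the sup-norm unit sphere of this span by finitely many balls of radius $1/4$, with centers $f_i$ on the sphere. Each set $\{|f_i|>3/4\}$ is nonempty and open, so it has positive $\mathcal D$-measure. Choose $q\le1/4$ below all these measures, over all states.

Write $n=n_t$ and $m=\lceil qn\rceil$. By the law of large numbers, for all large $t$ there is a set $\mathcal I$ of $m$ available actions with $|A_t(k)|\ge\|A_t\|_\infty/2$. Property 1 gives $\prod_k\pi_t(k)=Z_t^{-n}$. By AM–GM,
$$\Big(\frac{\|A_t\|_\infty}2\Big)^mZ_t^{-n}\le\prod_{k\in\mathcal I}|g_t(k)|\prod_{k\notin\mathcal I}\pi_t(k)\le\Big(\frac{\|g_t\|_2}{\sqrt m}\Big)^m(n-m)^{-(n-m)}.$$
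Take $n$-th roots, and use $\|A_t\|_\infty\le H$ and $m/n\in[q,1/2]$. This gives the claim with exponent $m/n$ in place of $q$, which suffices when $\sqrt n\|g_t\|_2\le1$. Otherwise, use $\|A_t\|_\infty/Z_t\le H/n$. ∎

**Proof of Theorem 1.** For large $k$, *phase* $k$ consists of the $T_k=t_{k+1}-t_k\ge k^p$ updates made with exactly $k$ actions. Let $\bar v,\bar A,\bar Z$ denote the quantities at the end of the phase, before the next arrival. Put
$$I_k=\|\bar v-v_{t_k}\|_1\le|\mathcal S|H,\qquad J_k=\|v_{t_{k+1}}-\bar v\|_1.$$
Let $w=\min(T_k,\lceil1/I_k\rceil)$, with $w=T_k$ if $I_k=0$. Then $wI_k\le C$ and $1/w\le k^{-p}+I_k$.

Fix a state. By Lemma 1(a), the sum of $\|g_t\|_2^2$ over the phase is at most $CI_k$. So one of the last $w$ updates, say $t$, has $\|g_t\|_2^2\le CI_k/w$. From $t$ to the end of the phase, each logit moves by at most $C\sqrt{wI_k}\le C$, by Cauchy–Schwarz. Hence $\bar Z\ge cZ_t$. Values increase within the phase, so $\|\bar A-A_t\|_\infty\le2I_k$. Lemma 4 and $\bar Z\ge k$ now give
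$$\frac{\|\bar A\|_\infty}{\bar Z}\le\frac Ck\Big[(kI_k)^{q/2}k^{-pq/2}+(kI_k)^qk^{-q/2}+I_k\Big].$$
Use Lemma 1(b) and the inequality $y^a\le1+y$ for $y\ge0$, $a\in(0,1]$. With $\zeta=q\min(p,1)/2$, we obtain
$$J_k\le Ck^{-1-\zeta}+Ck^{-\zeta}I_k.$$
For large $k$, therefore, $J_k\le Ck^{-1-\zeta}+I_k/2$. The quantity $\sum_sv_t(s)$ is bounded, and it increases by at least $I_k-J_k$ from $t_k$ to $t_{k+1}$. It follows that $\sum_kI_k<\infty$, and then $\sum_kJ_k<\infty$. So $v_t$ has finite total variation and converges to some $v_\infty\le v^*$.

If $\Lambda=\infty$, Lemmas 2 and 3 give $v_\infty(s)\ge\max_eQ_{v_\infty}(s,e)$ at every state. Iterating the Bellman optimality operator gives $v_\infty\ge v^*$. ∎

## C: Fast Arrivals

We first show that few actions can be nearly tied, uniformly over value functions.

**Lemma 5.** *Suppose (2) holds on a closed ball $U$. There are $m\in\mathbb N$ and $C$ such that, almost surely, the following hold for all large $n$, all $u\in U$, and all $y\in[0,H]$. Write $\rho_k=|Q_u(s,e_k)-y|$ for $k\le n$.*

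*(a) For every $\rho>0$, at most $m+Cn\rho^{\nu/2}$ of the $\rho_k$ are at most $\rho$.*

*(b) Discard the $m$ smallest $\rho_k$, and let $\varepsilon_1\in(0,1]$. Any set $\mathcal I$ of at most $\varepsilon_1n$ remaining indices satisfies $\sum_{k\in\mathcal I}\log(1/\rho_k)\le C\varepsilon_1n\log(e/\varepsilon_1)$.*

*Proof.* We show that, for $m\le i\le n$, the $i$-th smallest $\rho_k$ is at least $b_i:=c(i/n)^{2/\nu}$, where $c\le1$. Part (a) then follows at once. Part (b) follows from $\sum_{i\le J}\log(n/i)\le J\log(en/J)$.

Each $\rho_k$ is 1-Lipschitz for the metric $\|u-u'\|_\infty+|y-y'|$. Take a $b_1$-net of $U\times[0,H]$, which has $O(n^{2(|\mathcal S|+1)/\nu})$ points. A violation at rank $i$ produces a net point at which $i$ of the distances are at most $2b_i$. For a given net point and small enough $c$, this has probability at most
$$\binom ni\big(C_0(2b_i)^\nu\big)^i\le\Big(\frac i{2n}\Big)^i.$$
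Splitting at $i=\sqrt n$, the sum over $m\le i\le n$ is at most $n(n^{-m/2}+2^{-\sqrt n})$. For $m\ge4(|\mathcal S|+1)/\nu+6$, the union bound over the net is summable in $n$. Apply Borel–Cantelli. ∎

The set of $v$ at which $s$ is regular is covered by the interiors of countably many such balls. We work on the almost sure event that Lemma 5 holds for all of them and all states.

**Lemma 6.** *On this event, suppose $v_t\to v_\infty$, $s$ is regular at $v_\infty$, and $\tau_\infty(s)=\infty$. Then $\Lambda=\infty$.*

*Proof.* Fix one of the balls $U$ with $v_\infty$ in its interior. Let $A_\infty(k)=\lim_tA_t(k)$, which is nonpositive by Lemma 2. By Lemma 5(a), there is $\Delta>0$ such that, for all large $n$, at least half of the first $n$ actions have $A_\infty(k)\le-2\Delta$. Call these actions *poor*.

Let $0<\varepsilon<\min(\Delta,1/(2\kappa))$, to be chosen in Step 5. Choose $k_0$ so that, for $t\ge t_{k_0}$, we have $v_t\in U$ and $\sup_k|A_t(k)-A_\infty(k)|\le\varepsilon$. Constants $c,C,c_1,C_2$ below do not depend on $\varepsilon$, while $K$ may. Define
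$$\Phi_t=\sum_{k\le n_t}\min(1,\omega_t(k)).$$
We will compare the negative and positive logits, whose totals are equal.

*Step 1: the negative logits are large in total.* A poor action $k\ge k_0$ has $A_t(k)\le-\Delta$ throughout its life. By (3), $\theta_t(k)\le-c\min(1,\omega_t(k))$. The numbers $\min(1,\omega_t(k))$ are nonincreasing in $k$. For every $n$, at least $n/2-K$ poor actions lie in $[k_0,n]$. Summation by parts gives
$$\sum_k\theta_t(k)^-\ge c_1\Phi_t-K. \tag{7}$$

*Step 2: most actions have little positive logit.* Call $k$ *old* if $\omega_t(k)>1$. The old actions are $1,\dots,N_t$, where $N_t\le\Phi_t$ and $N_t\to\infty$.

Let $k\ge k_0$, so that $A_t(k)\le\varepsilon$ throughout its life. If $k$ is not old, (3) gives $x_t(k)\ge1-\kappa\varepsilon\omega_t(k)$, and so $\theta_t(k)\le2\kappa\varepsilon\omega_t(k)$. These actions contribute at most $2\kappa\varepsilon\Phi_t$ of positive logit. If $A_\infty(k)<-\varepsilon$, then $\theta_t(k)\le0$.

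Call the remaining actions *contenders*: they are the old $k\ge k_0$ with $A_\infty(k)\ge-\varepsilon$. By Lemma 5(a), for large $t$ there are at most $\varepsilon_1N_t$ contenders, where $\varepsilon_1=C\varepsilon^{\nu/2}$. We take $\varepsilon$ small enough that $\varepsilon_1\le1$.

*Step 3: choosing times.* Let $\sigma_j=\tau_{t_{2^j}}$ and $\delta_j=\min(1,\sigma_{j+1}-\sigma_j)$. Since $\tau_\infty=\infty$, we have $\sum_j\delta_j=\infty$. Call $j$ *strong* if
$$\delta_j\ge\tfrac15\,2^{-(j-i)/2}\,\delta_i\qquad\text{for all }i<j.$$
Because $\frac15\sum_{l\ge1}2^{-l/2}<\frac12$, the indices that are not strong account for at most half of each partial sum of the $\delta_j$. Hence
$$\sum_{j\text{ strong}}\delta_j=\infty. \tag{8}$$
Comparison with a fixed $i$ having $\delta_i>0$ also shows that $2^{j/2}\delta_j$ is bounded away from zero over large strong $j$.

Fix a large strong $j$, and write $\delta=\delta_j$ and $I=[\sigma_j,\sigma_j+\delta)$. Put $v(\sigma)=v_t$ for $\sigma\in[\tau_t,\tau_{t+1})$. By Lemma 1, each coordinate of $v(\cdot)$ decreases on $I$ by at most $H^2$ in total. Its total variation on $I$ is therefore at most $H+2H^2$.

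Call $\sigma$ *calm* if it lies in the middle third of $I$ and
$$\|v(\sigma')-v(\sigma)\|_\infty\le C_2\,|\sigma'-\sigma|/\delta\qquad\text{for all }\sigma'\in I.$$
We use the Hardy–Littlewood maximal inequality. For a finite measure $\mu$ on $\mathbb R$, the set of $\sigma$ with $\mu([\sigma-\ell,\sigma+\ell])>\lambda\ell$ for some $\ell>0$ has length at most $C\mu(\mathbb R)/\lambda$. Apply it to the variation measure of $v(\cdot)$ on $I$. For $C_2$ large enough, the calm points have measure at least $\delta/6$.

Let $\sigma$ be calm, and let $t$ satisfy $\tau_t\le\sigma<\tau_{t+1}$. Then $2^j\le n_t<2^{j+1}$ and $h_t\le\eta H2^{-j}\le\delta/12$. Thus $\tau_t\ge\sigma_j+\delta/4$, and
$$\Phi_t\ge2^j\delta/4. \tag{9}$$
We also claim that
$$N_t\log(1/\delta)\le C\Phi_t. \tag{10}$$
Choose $l\ge0$ with $2^{j-l}\le N_t<2^{j-l+1}$. Action $2^{j-l}$ is old and $\tau_t<\sigma_j+\delta$, so $\delta_{j-l}+\dots+\delta_j\ge1$. One of these terms is at least $1/(l+1)$. Since $j$ is strong, $\delta\ge\delta_*:=2^{-l/2}/(5(l+1))$. The quantity $2^{-l}\log(1/\delta_*)/\delta_*$ is bounded in $l$. Hence $N_t\log(1/\delta)\le C2^j\delta$, and (9) gives (10).

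*Step 4: a large logit forces a near-tie.* This step is a discrete form of Glaeser's (1963) inequality, which bounds the derivative of a nonnegative function by its square root.

Let $k$ be old. Then $\tau_{t_k}<\sigma_j$, so $k$ is available throughout $I$. Put $\beta=|A_t(k)|$, suppose $\beta>0$, and let $\ell=\delta\beta/(4\max(H,C_2))$. Then $[\sigma-\ell,\sigma+\ell]\subset I$. By calmness, at every update $u$ whose clock interval meets this window, $A_u(k)$ has the sign of $A_t(k)$ and magnitude at least $\beta/2$.

If the sign is positive, sum (3) over the updates meeting $[\sigma,\sigma+\ell]$. Since $x$ stays positive, $x_t(k)\ge\beta\ell/(2\kappa)$. If the sign is negative, sum over those meeting $[\sigma-\ell,\sigma]$. This gives $x_{t+1}(k)\ge\beta\ell/(2\kappa)$, and $x_t(k)\ge x_{t+1}(k)/\kappa$. In both cases $x_t(k)\ge c\delta\beta^2$, so
$$\theta_t(k)^+\le C+\log(1/\delta)+2\log\big(1/|A_t(k)|\big). \tag{11}$$

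*Step 5: a bounded number of actions hold the rest.* Set aside the actions $k<k_0$, and the $m$ old actions with smallest $|A_t(k)|$. Each of these has $\theta_t(k)^+\le\log Z_t$. Sum (11) over the other contenders, using (10) and Lemma 5(b) with $n=N_t$, $u=v_t$, and $y=v_t(s)$. Together with Step 2, this gives
$$\sum_k\theta_t(k)^+\le(k_0+m)\log Z_t+\big(2\kappa\varepsilon+C\varepsilon_1\log(e/\varepsilon_1)\big)\Phi_t.$$
Choose $\varepsilon$ so that the last coefficient is at most $c_1/2$. Compare with (7), and use (9) and $2^j\delta_j\to\infty$. There is then $c_3>0$, independent of $j$ and $\sigma$, such that $\log Z_t\ge c_32^j\delta$ for all large strong $j$.

Every update containing a calm point therefore has $h_t\le\eta He^{-c_32^j\delta}$. These updates cover clock time at least $\delta/6$, so
$$t_{2^{j+1}}\ge\frac{\delta}{6\eta H}\,e^{c_32^j\delta}.$$
Since $\log(1/\delta_j)=O(j)=o(2^j\delta_j)$, we get $\log t_{2^{j+1}}\ge c_32^{j-1}\delta_j$ for large strong $j$. Finally, grouping the terms of $\Lambda$ into dyadic blocks,
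$$\Lambda\ge\sum_j2^{-j-3}\log(1+t_{2^{j+1}}),$$
which is infinite by (8). ∎

**Proof of Theorem 2.** (a) By Lemma 6, $\tau_\infty(s)<\infty$. By (3), $|x_t(k)-1|\le\kappa H(\tau_\infty-\tau_{t_k})$. This tends to zero as $k\to\infty$, uniformly in $t$.

(b) Let $s$ be regular at $v^*$, and put $A^*(k)=Q_{v^*}(s,e_k)-v^*(s)\le0$. By (2), almost surely $A^*(k)<0$ for every $k$. By Lemma 5(a), there is $\Delta>0$ such that at least half of the first $n$ actions have $A^*(k)\le-\Delta$, for all large $n$.

Suppose $v_t\to v^*$. Each logit at $s$ is then eventually decreasing, and so is bounded above. Together with (a), this bounds all the weights $e^{\theta_t(k)}$ by a single finite $K$. Part (a) also shows that all but finitely many actions keep weight at least $1/2$. Therefore
$$0=\sum_k\pi_t(k)A_t(k)\le\sum_k\pi_t(k)A^*(k)+o(1)\le-\frac{\Delta}{4K}+o(1),$$
a contradiction. ∎

## D: Sampled Gradients

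**Proof of Theorem 3.** Condition on any $e_1$ with $\bar r<r(e_1)<r^*$, and put $\Delta=r(e_1)-\bar r$. Call a second play of an action $k\ge2$ a *repeat*. The variable $e_k$ affects nothing until $k$ is played. A history without repeats thus has the same probability as in the process where every play of an action $k\ge2$ pays an independent Bernoulli$(\bar r)$ reward. It suffices to study that process.

Let $\chi=1/p$, so that $ct^\chi\le n_t\le t+1$. Choose $\beta>1$ and $\varepsilon\in(0,1)$ with
$$\beta':=(1-\varepsilon)\beta>1,\qquad\beta'':=(1+\varepsilon)\beta<1+\chi.$$
Write
$$L_t=\theta_t(1),\qquad W_t=Z_t-e^{L_t},\qquad f_t=1-\pi_t(1),\qquad y_t=f_t(1-f_t).$$
A logit rises only when its action is played, and then by at most $\eta$. Until the first repeat, each action $k\ge2$ therefore has weight at most $e^\eta$, and $W_t\le e^\eta t$.

The logits still sum to zero, so $W_u\ge(n_u-1)e^{-L_u/(n_u-1)}$ by AM–GM. For large $t$ and $t/2\le u<t$, it follows that
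$$L_u\le\beta''\log t\quad\Longrightarrow\quad W_ue^{-L_u}\ge c\,t^{\chi-\beta''}. \tag{12}$$

*A favorable start.* Let $F_T$ be the event that the first $T$ plays all select action 1 and earn reward 1. It has positive probability. On $F_T$ we have $L_{u+1}=L_u+\eta f_u$ for $u<T$, and $f_u\ge\frac12\min(1,W_ue^{-L_u})$.

If $L_T<\beta\log(2T)$, then (12) gives $L_T\ge cT^{1+\chi-\beta''}$, which is a contradiction for large $T$. So $L_T\ge\beta\log(2T)$. From now on, we condition on $F_T$ with $T$ large.

*Concentration.* For $t\ge T$, let $V_t=\sum_{T\le u<t}y_u$ and $\ell_t=L_T+\eta\Delta V_t$. Let $B_t$ count the plays of actions $k\ge2$ before $t$.

The increment of $L_t$ is bounded by $\eta$. Its conditional mean is $\eta\Delta y_t$, and its conditional second moment is at most $\eta^2y_t$. For $\lambda=\varepsilon\Delta/(2\eta)$, the following are therefore supermartingales:
$$\exp\big(\pm\lambda(L_t-\ell_t)-\lambda^2\eta^2V_t\big),\qquad\exp\Big(B_t-2\sum_{T\le u<t}f_u\Big).$$
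Let $G$ be the event that, for all $t\ge T$,
$$|L_t-\ell_t|\le\varepsilon\ell_t,\qquad B_t\le2\sum_{T\le u<t}f_u+L_T. \tag{13}$$
The maximal inequality for nonnegative supermartingales gives $\Pr(G^c\mid F_T)\le2e^{-\lambda\varepsilon L_T}+e^{-L_T}$. This tends to zero as $T\to\infty$.

*The lead persists.* Suppose that (13) holds through time $t$ and that no repeat has occurred before $t$. We claim that $\ell_t\ge\beta\log t$.

This holds for $t\le2T$. If it first fails at some $t>2T$, then for $t/2\le u<t$ we have $L_u\le\beta''\log t$ and $e^{L_u}\ge u^{\beta'}\ge W_u$. By (12), $y_u\ge W_ue^{-L_u}/4\ge ct^{\chi-\beta''}$. Summing gives $\ell_t\ge ct^{1+\chi-\beta''}>\beta\log t$, a contradiction.

Consequently, $L_u\ge\beta'\log u$ and $f_u\le e^\eta u^{1-\beta'}\le1/2$ for $T\le u\le t$. By (13), $B_t\le4V_t+L_T\le CL_t$. The conditional probability of a repeat at time $t$ is then at most
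$$B_t\,e^{\eta}e^{-L_t}\le CL_te^{-L_t}\le Ct^{-\beta'}\log t.$$
The sum of these bounds over $t\ge T$ tends to zero. For large $T$, with conditional probability at least $1/2$, the event $G$ holds and no repeat ever occurs. On that event $f_t\to0$. Integrating over $e_1$ completes the proof. ∎

## E: Alternative Algorithms

**Proof of Property 2.** Let $i^*$ be a best action. If $\theta_t(i^*)\ge\theta_t(i)$, then $g_t(i^*)\ge g_t(i)$, since $A_t(i^*)\ge\max(A_t(i),0)$. By induction, $i^*$ always has the largest logit, so $\pi_t(i^*)\ge1/k$. By Lemma 1(a), the gap $\Gamma_t=A_t(i^*)$ satisfies $\Gamma_{t+1}\le\Gamma_t-c\Gamma_t^2/k^2$. While the gap is positive, $1/\Gamma_t$ therefore increases by at least $c/k^2$ per update. ∎

**Proof of Property 3.** An update multiplies $Z_t(s)$ by $z_t(s)=\sum_k\pi_t(k|s)e^{\eta A_t(s,e_k)}$, and $z_t(s)\ge1$ by Jensen's inequality. Thus $Z_t\ge n_t$, and Lemma 1(b) still applies.

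For the updated policy $\pi'$, the term in (6) is
$$b(s)=\frac{\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi_t(\cdot|s)\big)+\log z_t(s)}{\eta}\ge\frac{\log z_t(s)}\eta\ge0.$$
Arrivals up to time $T$ reduce each value by at most $H^2\log n_T$ in total. Hence $\sum_{t<T}\log z_t(s)\le\eta(H+H^2\log n_T)$. The arrival of action $k$ multiplies $Z$ by at most $k/(k-1)$. Therefore $\log Z_T(s)\le C(1+\log n_T)=o(T)$.

For each fixed $k$,
$$\eta\sum_{t_k\le t<T}A_t(s,e_k)=\theta_T(s,k)\le\log Z_T(s)=o(T).$$
Since $Q_v$ is affine in $v$, every limit point $v$ of $\frac1T\sum_{t<T}v_t$ satisfies $Q_v(s,e_k)\le v(s)$ for all $s$ and $k$. By density and continuity, $v(s)\ge\max_eQ_v(s,e)$ at every state, so $v\ge v^*$. As $v_t\le v^*$ for all $t$, we conclude that $v=v^*$. ∎
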